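\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\AIC}{\mathrm{AIC}}
\newcommand{\AICg}{\mathrm{AICg}}
\newcommand{\AICn}{\mathrm{AICn}}
\newcommand{\hh}{\widehat h}
\newcommand{\mle}{\widehat\theta_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A data-based generalized AIC, and sharp error rates,\\ for models with singularities and boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized AIC (AICg) of Mitchell, Allman and Rhodes corrects the asymptotic bias of the AIC at singularities and boundaries. It depends on the unknown generating parameter, and their convergence theorem is pointwise and has no rate. For each integer $r\ge1$ we construct a criterion, computed from the data alone, whose bias is $O(n^{-r})$ uniformly over all closed submodels of a regular family and over all of their points. No tangent cone is required, and for misspecified submodels the bias is $O(n^{1/2-r})$. We also determine the worst-case accuracy of the AICg. In a multinomial family of large dimension $k$, with $n\ge k^3$, its bias has exact order $\sqrt{k^3\log k/n}$, or $\sqrt{k^5/n}$ if it is evaluated by normal approximation. Over the same models the new criterion with $r=2$ has bias $O(k^2/n^2)$.
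\end{abstract}

\section{Introduction}

An information criterion estimates how well a fitted model will predict new data. The AIC \cite{Ak} does so by adding twice the number of parameters to $-2\log L(\mle)$, where $\mle$ is the maximum likelihood estimate (MLE) from $n$ observations. At smooth interior points of a parameter space $\Theta_0$, its expectation approaches the expected out-of-sample deviance $\Delta_n$, the \emph{target}. This can fail at singularities and boundaries, which are common in latent variable models and in phylogenomics \cite{Dr,MAR19}.

For such models Mitchell, Allman and Rhodes \cite{MAR} proposed
\[
\AICg=-2\log L(\mle)+2\E\big\{n(\bar{\mathcal Z}_n-\theta_0)^T\mathcal I(\theta_0)(\mle-\theta_0)\big\},
\]
where $\theta_0$ is the generating parameter, $\bar{\mathcal Z}_n$ the sample mean and $\mathcal I$ the Fisher information. Their main theorem states that $\E\{\AICg\}-\Delta_n\to0$ when $\Theta_0$ is a fixed submodel of a regular family and is Chernoff regular at a fixed $\theta_0\in\Theta_0$. In examples they evaluate the expectation as if the data were normal. We call that version the AICn.

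The theorem leaves two difficulties. First, the AICg is not a statistic, and substituting $\mle$ for $\theta_0$ brings back a bias at singularities and boundaries \cite[Section~5]{MAR}. Second, a pointwise limit says nothing about a parameter close to a singularity at a given sample size, which is where the criterion is needed.

\smallskip

Our main result, Theorem~\ref{main}, removes both. Leave-one-out cross-validation fits the model to $n-1$ observations. We fill the vacant place with a synthetic observation, and then combine $r$ such criteria with alternating signs. If the ambient regular family has dimension $k$, the resulting statistic satisfies
\[
|\E\{\AIC_r\}-\Delta_n|\le C\,k\,\big(\sqrt k/n\big)^{r}
\]
for every closed $\Theta_0$ and every $\theta_0\in\Theta_0$. The constant does not depend on the geometry of $\Theta_0$. The theorem also covers $\theta_0\notin\Theta_0$.

To compare this with the AICg we find the accuracy of that criterion. Theorem~\ref{oracle} bounds the errors of the AICg and AICn uniformly over closed models, and Theorem~\ref{multi} shows that the bounds are attained. For multinomial families with large $k$ and $n\ge k^3$, the worst-case errors are as follows.
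\[
\begin{array}{cccc}
\AICn&\AICg&\AIC_1&\AIC_2\\[2pt]
\ \asymp\sqrt{k^5/n}\ &\ \asymp\sqrt{k^3\log k/n}\ &\ O(k^{3/2}/n)\ &\ O(k^2/n^2)\
\end{array}
\]
The last two bounds hold for all $n\ge\max(k,4)$. Thus $\AIC_2$ is uniformly asymptotically unbiased whenever $k=o(n)$, while the AICg, which uses $\theta_0$, fails to be so at $n=k^3\log k$.

\smallskip

Several data-based corrections are known. For convex models with normal errors, Stein's identity gives an unbiased one \cite{MW}. Hansen and Sokol \cite{HS} showed that for general closed sets it misses a singular term. Related identities serve for particular exponential families \cite{SKWG}. The coupled bootstrap \cite{OLT} handles any estimator of a normal mean, but is unbiased for its risk at a higher noise level. LaMont and Wiggins \cite{LW} evaluate the exact correction at the MLE, and the WAIC \cite{Wa} concerns Bayesian prediction. In regular models cross-validation is asymptotically equivalent to the AIC \cite{St}, and Yanagihara and Fujisawa \cite{YF} reduce its bias to any order by combining leave-$j$-out criteria. Their construction is the closest to ours. It rests on an expansion in powers of $1/n$, which is unavailable for general closed models (see Example~\ref{coin} and Proposition~\ref{T1}).

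The device that lets us avoid such an expansion comes from \emph{sample amplification}. Axelrod, Garg, Han, Sharan and Valiant \cite{AGHSV} showed that a draw from a density fitted to half of a sample is hard to detect once it is shuffled into the other half. The case $r=1$ of Equation~\eqref{Uvar} is their calculation. To our knowledge its use in an information criterion, and the signed extension to $r>1$, are new.

The analysis of the AICn uses an Edgeworth expansion for convex functions that is valid for lattice data and explicit in $k$. El Karoui and Jiao \cite{EJ} obtained a correction of this kind for $(x-a)_+$ in one dimension. Our proof uses Bergstr\"om's identity and smoothing induction \cite{Be}, with fourth moments controlling the dimension as in Fang and Koike \cite{FK}. The principle that a maximizer can jump only on a small set is quantified in a different form in \cite{CDM}.

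\smallskip

Section~\ref{defs} sets out definitions, assumptions and example models. The new criterion and the two general theorems are in Section~\ref{general}, and are applied to the examples in Section~\ref{apps}. Section~\ref{practice} treats computation and the size of the correction. Two longer proofs are deferred to the appendices.

\section{Definitions, assumptions and models}\label{defs}

\subsection{Definitions}

The \emph{ambient family} consists of positive densities $p_\theta$ for a common measure, indexed by an open set $\Theta\subseteq\mathbb R^k$. Fix a closed convex set $\Gamma\subseteq\Theta$. The observations $X_1,\dots,X_n$, $n\ge2$, are i.i.d.\ from $p_{\theta_0}$, where $\theta_0\in\Gamma$, $\E|\log p_{\theta_0}(X_1)|<\infty$ and $\mathcal I=\mathcal I(\theta_0)$ is non-singular. A \emph{model} is any non-empty closed set $\Theta_0\subseteq\Gamma$. Its MLE $\mle$ is any measurable maximizer of $L(\theta)=\prod_ip_\theta(X_i)$ over $\Theta_0$ that does not depend on the order of the observations. The target is
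\[
\Delta_n=\E\Big\{\E\{-2\log L(\theta)\}\big|_{\theta=\mle}\Big\}.
\]

Let $u=\mathcal I^{1/2}(\theta-\theta_0)$, and let $\mathcal U$ be the image of $\Gamma$ under this map. Put
\[
K(u)=\E\log\frac{p_{\theta_0}(X_1)}{p_\theta(X_1)},\qquad
\zeta(u;x)=\log\frac{p_\theta(x)}{p_{\theta_0}(x)}+K(u),\qquad
Y_i=\nabla\zeta(0;X_i),
\]
and $S=n^{-1/2}\sum_iY_i$. In the local coordinate $h=\sqrt n\,u$ the model becomes a set $\mathcal M$ and the MLE becomes $\hh$. The Mahalanobis distance from $\theta_0$ to the model is $\delta=\min_{h\in\mathcal M}|h|$. With
\[
D(h)=nK(h/\sqrt n),\qquad \Phi(h)=\sum_i\zeta(h/\sqrt n;X_i),\qquad R(h)=\Phi(h)-\ip Sh,
\]
the log-likelihood ratio against $\theta_0$ is $\Phi-D$. Hence, with $c_0=\E\{-2\log L(\theta_0)\}$,
\begin{equation}\label{target}
\Delta_n=c_0+2\E D(\hh)=\E\{-2\log L(\mle)\}+2\E\Phi(\hh).
\end{equation}

Let $G\sim\mathcal N(0,I_k)$ be independent of the data, and let $\Pi(x)$ be a point of $\mathcal M$ nearest to $x$. The two criteria of \cite{MAR} are
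\[
\AICg=-2\log L(\mle)+2\E\ip S\hh,\qquad
\AICn=-2\log L(\mle)+2k_e,\quad k_e=\E\ip G{\Pi(G)}.
\]
The first agrees with the formula in the introduction when $\bar{\mathcal Z}_n$ is the mean of the vectors $Z_i=\theta_0+\mathcal I^{-1/2}Y_i$. In an exponential family indexed by its mean, these are the sufficient statistics.

We write $|\cdot|$ for the Euclidean or operator norm and $\|\xi\|_s=(\E|\xi|^s)^{1/s}$. Positive constants $c,C$ may change from line to line, and $\asymp$ means that a ratio lies between two such constants.

\subsection{Assumptions}

Split the sample into halves $I_1=\{1,\dots,n_1\}$ and $I_2=\{n_1+1,\dots,n\}$, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. For $l=1,2$ let
\[
V_l=\sup_{u\in\mathcal U}\Big|n_l^{-1/2}\sum_{i\in I_l}\nabla\zeta(u;X_i)\Big|,\qquad
W_l=\sup_{u\in\mathcal U}\Big|n_l^{-1/2}\sum_{i\in I_l}\nabla^2\zeta(u;X_i)\Big|,
\]
and $V=V_1+V_2$, $W=W_1+W_2$. Fix an integer $r\ge1$ and a constant $A\ge2$.

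\begin{assump}\label{A1}
The functions $K$ and $\zeta(\cdot\,;x)$ are continuously differentiable, and $Y_1$ has mean zero and identity covariance. Moreover $A^{-1}|u|^2\le K(u)\le A|u|^2$ on $\mathcal U$, and $\|V_l\|_{\max(8,2r)}\le A\sqrt k$ for $l=1,2$.
\end{assump}

\begin{assump}\label{A2}
$\chi^2(\theta):=\E\{(p_\theta(X_1)/p_{\theta_0}(X_1)-1)^2\}\le A|u|^2$ for $\theta\in\Gamma$.
\end{assump}

\begin{assump}\label{A3}
The function $\zeta(\cdot\,;x)$ is twice continuously differentiable and $\|Y_1\|_6\le A\sqrt k$. For some $\kappa\ge0$ and $\omega\ge\sqrt k$, we have $|K(u)-|u|^2/2|\le\kappa|u|^3$ on $\mathcal U$ and $\|W_l\|_8\le\omega$ for $l=1,2$.
\end{assump}

The new criterion needs Assumptions~\ref{A1} and~\ref{A2}. Assumption~\ref{A3} is used to analyze the AICg. None of them involves $\Theta_0$, so Chernoff regularity and correct specification are dropped. On the ambient family they ask for more than \cite{MAR} does, and some strengthening is necessary. For the coin model $\Theta_0=[\frac12,1)$ of that paper, no MLE exists when every toss is a head, and admitting the value $\mle=1$ makes $\Delta_n$ infinite. Restricting to $\Gamma$ excludes this.

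The next example shows why deleting an observation is not enough.

\begin{example}[Cross-validation for a coin]\label{coin}
Let $\Theta_0=\{\frac12-a,\frac12+a\}$ with $0<a\le\frac14$, and let $\theta_0=\frac12+n^{-1/2}$, with $n$ large and even. Break ties in favor of $\frac12+a$. The expected leave-one-out criterion is $c_0+2n\E K(\widehat u_{n-1})$, where $\widehat u_{n-1}$ is the MLE from $n-1$ tosses. The probability of choosing $\frac12-a$ from $n-1$ tosses exceeds that from $n$ tosses by
\[
\theta_0\,\Prob\{\mathrm{Bin}(n-1,\theta_0)=n/2-1\}\asymp n^{-1/2}.
\]
That choice increases $K$ by $(2\theta_0-1)\log\frac{1+2a}{1-2a}\asymp an^{-1/2}$. So the bias of cross-validation has order $a$. It has order $n^{-1/2}$ for the correctly specified model $a=n^{-1/2}$, and it does not tend to zero for fixed $a$. In these two cases the bias of $\AIC_1$ is $O(n^{-1})$ and $O(n^{-1/2})$, by Proposition~\ref{expo}.
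\end{example}

\subsection{Example models}

Our examples are submodels of exponential families, chiefly the multinomial with $J=k+1$ categories. The trinomial models of \cite{MAR} are $T1=\{q: q_1\ge q_2=q_3\}$ and $T3$, the union of $T1$ with its images under permutations of the categories. They describe gene tree frequencies for three species. The centroid is a boundary of $T1$ and a singularity of $T3$. We intersect them with a compact convex neighborhood $\Gamma$ of the centroid in the open simplex.

When $\theta_0$ is the uniform distribution, put $\lambda=n/J$ and identify $\mathbb R^k$ with the hyperplane $\{x\in\mathbb R^J:\sum x_i=0\}$. Then $h$ represents the distribution $q_i=(1+h_i/\sqrt\lambda)/J$, and $S_i=(\nu_i-\lambda)/\sqrt\lambda$, where $\nu_i$ is the count in category $i$. Direct substitution gives
\begin{equation}\label{mult}
D(h)=\sum_id(h_i),\qquad R(h)=-\frac1{\sqrt\lambda}\sum_iS_i\,d(h_i),\qquad
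d(t)=\sqrt\lambda\,t-\lambda\log\Big(1+\frac t{\sqrt\lambda}\Big).
\end{equation}

\section{A generalized AIC computed from the data}\label{general}

\begin{definition}[Replacement criterion]\label{def}
Let $n\ge2r$. Let $\widetilde\theta$ be the MLE over $\Gamma$ from the first half of the sample. Given the data, draw $X_1^*,\dots,X_r^*$ independently from $p_{\widetilde\theta}$. For $0\le j\le r$, let $\widehat\theta^{(j)}$ be the MLE over $\Theta_0$ from
\[
X_1,\dots,X_{n-j},X_1^*,\dots,X_j^*.
\]
Then $\AIC_r=-2\log L(\mle)+b_r$, with bias correction
\[
b_r=2n\,\E^*\bigg\{\sum_{j=1}^r(-1)^{j-1}\binom rj\log\frac{p_{\mle}(X_n)}{p_{\widehat\theta^{(j)}}(X_n)}\bigg\}.
\]
Here $\E^*$ averages over a uniformly random initial reordering of the data and over the synthetic draws.
\end{definition}

Every fit over $\Theta_0$ uses a sample of size exactly $n$. For this reason the only property of the MLE that we need is a bound on its size.

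\begin{lemma}\label{local}
Under Assumption~\ref{A1}, let $\phi$ be $v$-Lipschitz on $\mathcal M$. Then $\phi-D$ has a maximizer over $\mathcal M$, and every maximizer $h$ satisfies
\[
|h|\le C(v+\delta),\qquad 0\le D(h)-D_*\le Cv(v+\delta),
\]
where $D_*=\min_{\mathcal M}D$ and $C$ depends only on $A$. The same holds with $|h|^2/2$ in place of $D(h)$.
\end{lemma}

\begin{proof}
A maximizer exists because $D$ grows quadratically. Comparing it with a point of norm $\delta$ gives $A^{-1}|h|^2\le A\delta^2+v(|h|+\delta)$, which implies the first bound. In particular a minimizer $h_*$ of $D$ has $|h_*|\le C\delta$. The second bound follows from $D(h)-D(h_*)\le v|h-h_*|$.
\end{proof}

Since $\mathcal U$ is convex, $\Phi$ is $V$-Lipschitz. Also $|S|\le V$.

\begin{theorem}\label{main}
Under Assumptions~\ref{A1} and~\ref{A2}, for $n\ge2r$ and every model $\Theta_0$,
\[
|\E\{\AIC_r\}-\Delta_n|\le C\,(k+\delta\sqrt k)\,\Big(\frac{\sqrt k}{n}\Big)^{r},
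\]
where $C$ depends only on $A$ and $r$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{local} to the whole sample and the model $\Theta_0$, and then to the first half and the model $\Gamma$. The second application gives $|\widetilde u|\le CV_1/\sqrt{n_1}$, where $\widetilde u$ corresponds to $\widetilde\theta$. Thus
\begin{equation}\label{moments}
\|D(\hh)-D_*\|_2\le C(k+\delta\sqrt k),\qquad \E\{\chi^2(\widetilde\theta)^r\}\le C(k/n)^r.
\end{equation}

Write $\E_1$ for expectation given the first half. For $i\in I_2$ let $\Lambda_i=p_{\widetilde\theta}(X_i)/p_{\theta_0}(X_i)$. Given the first half, the $\Lambda_i$ are i.i.d.\ with mean $1$ and variance $\chi^2(\widetilde\theta)$. Let $\hh^{(j)}$ correspond to $\widehat\theta^{(j)}$. The MLE is symmetric in the observations, so a change of measure gives
\[
\E_1D(\hh^{(j)})=\E_1\Big\{D(\hh)\prod_{i\in B}\Lambda_i\Big\}\qquad\text{for every }B\subseteq I_2\text{ with }|B|=j.
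\]
By \eqref{moments} and the Cauchy--Schwarz inequality, $\E D(\hh^{(j)})$ is finite. Expanding the products in
\[
U=\binom{n_2}{r}^{-1}\sum_{B\subseteq I_2,\ |B|=r}\ \prod_{i\in B}(1-\Lambda_i),
\]
and using $\E_1U=0$, we obtain
\begin{equation}\label{alt}
\sum_{j=0}^r(-1)^j\binom rj\E_1D(\hh^{(j)})=\E_1\{(D(\hh)-D_*)\,U\}.
\end{equation}
Products belonging to different sets $B$ are conditionally orthogonal, so
\begin{equation}\label{Uvar}
\E_1U^2=\binom{n_2}{r}^{-1}\chi^2(\widetilde\theta)^r.
\end{equation}
Since $\binom{n_2}r\ge(n/2r)^r$, this gives $\|U\|_2\le C(\sqrt k/n)^r$.

It remains to identify the bias. The coefficients in $b_r$ sum to one, and $n\E^*\log p_{\mle}(X_n)=\log L(\mle)$. Hence
\[
\AIC_r=-2n\,\E^*\sum_{j=1}^r(-1)^{j-1}\binom rj\log p_{\widehat\theta^{(j)}}(X_n).
\]
Reordering does not change the law of the sample, and for $j\ge1$ the observation $X_n$ is independent of $\widehat\theta^{(j)}$. Therefore $\E\{-2n\log p_{\widehat\theta^{(j)}}(X_n)\}=c_0+2\E D(\hh^{(j)})$. These terms are integrable because $\E|\log(p_\theta/p_{\theta_0})(X_n)|\le K(u)+2$. By \eqref{target} and \eqref{alt},
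\[
\Delta_n-\E\{\AIC_r\}=2\sum_{j=0}^r(-1)^j\binom rj\E D(\hh^{(j)})=2\E\{(D(\hh)-D_*)\,U\}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We turn to the criteria that use $\theta_0$.

\begin{theorem}\label{oracle}
Under Assumptions~\ref{A1} and~\ref{A3}, for every model with $\delta\le A\sqrt k$,
\[
|\E\{\AICg\}-\Delta_n|\le C\,\frac{\omega k}{\sqrt n},\qquad
|\E\{\AICn\}-\Delta_n|\le C\,\frac{\kappa k^2+\omega k^{7/4}}{\sqrt n},
\]
where $C$ depends only on $A$.
\end{theorem}

The second bound is the harder one, since $\Pi$ can be discontinuous and $S$ can lie on a lattice. We approximate a maximum value, which is a convex function of $S$, to order $1/n$, and recover the maximizer from a difference quotient. Two tools are needed. Let $\mathcal C$ be the class of convex $f:\mathbb R^k\to\mathbb R$ with $|\nabla f(x)|\le\sqrt k+|x|$ almost everywhere.

\begin{prop}\label{edge}
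Let $Y,Y_1,Y_2,\dots$ be i.i.d.\ with mean zero, identity covariance and $\|Y\|_6\le A\sqrt k$, and let $n\ge16k^2$. The polynomial $H(x)=\frac16\E\{\ip Yx^3-3|Y|^2\ip Yx\}$ satisfies $\E H(G)=0$ and $\|H(G)\|_2\le Ck$. For $f\in\mathcal C$,
\begin{equation}\label{edge1}
\big|\E f(S)-\E\{f(G)(1+n^{-1/2}H(G))\}\big|\le Ck^3/n.
\end{equation}
If $S'=n^{-1/2}\sum_{i\le N}Y_i$ with $n/3\le N\le n$, then for $y\in\mathbb R^k$ and $\sigma\ge k/\sqrt n$,
\begin{equation}\label{edge2}
\E\{f(y+S'+\sigma G)-f(y+S')\}\le Ck\sigma^2(1+\sigma)(1+|y|/\sqrt k).
\end{equation}
The constants depend only on $A$.
\end{prop}

Appendix~\ref{appA} contains the proof. For the second tool define
\[
\rho(x)=\max_{h\in\mathcal M}\{\ip xh-D(h)\},\qquad \Psi_\sigma(x)=\E\rho(x+\sigma G)-\rho(x)\ge0.
\]

\begin{lemma}\label{stable}
Let $h_1$ attain $\rho(x)$, and let $h_2$ maximize $\ip xh+\phi(h)-D(h)$ over $\mathcal M$. If $|\phi(h_2)-\phi(h_1)|\le\sigma|h_2-h_1|$, then
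\[
0\le\rho(x)-\ip x{h_2}+D(h_2)\le\sigma|h_2-h_1|\le13\,\Psi_\sigma(x).
\]
\end{lemma}

\begin{proof}
The first two inequalities express the optimality of $h_1$ and $h_2$. Using $h_1$ and $h_2$ as candidates for $\rho(x+\sigma G)$ then gives
\[
\rho(x+\sigma G)-\rho(x)\ge\sigma\ip G{h_1}+\sigma\big(\ip G{h_2-h_1}-|h_2-h_1|\big)_+.
\]
Take expectations, and note that $\E(G_1-1)_+>1/13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{oracle}]
Taylor's theorem gives $|\nabla R(h)|\le W|h|/\sqrt n$ and $|R(h)|\le W|h|^2/(2\sqrt n)$. By Lemma~\ref{local}, $|\hh|\le C(\sqrt k+V)$. So \eqref{target} yields
\begin{equation}\label{gerr}
\E\{\AICg\}-\Delta_n=-2\E R(\hh),\qquad \E|R(\hh)|\le C\omega k/\sqrt n.
\end{equation}
This is the first bound.

Lemma~\ref{local} also shows that $\rho/C\in\mathcal C$. Put $F(t)=\E\rho(tG)$ and $\tau=\omega\sqrt{k/n}$, so that $\tau\ge k/\sqrt n$. We claim that
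\begin{equation}\label{claim}
|\E\Phi(\hh)-F'(1)|\le C\tau k^{5/4}=C\omega k^{7/4}/\sqrt n.
\end{equation}
Both terms on the left are $O(k)$, so we may assume $\tau\le1/4$. Then $n\ge16k^2$.

\emph{The MLE nearly attains $\rho(S)$.} Let $\gamma=\rho(S)-\ip S\hh+D(\hh)$ and $T_l=1+V_l/\sqrt k+W_l/\omega$. Both $\hh$ and a point attaining $\rho(S)$ have norm at most $C(\sqrt k+V)$. On the segment between them,
\[
|\nabla R|\le CW(\sqrt k+V)/\sqrt n\le\max(\sigma_1,\sigma_2),\qquad \sigma_l=C_1\tau T_l^2,
\]
for a suitable $C_1\ge1$. Lemma~\ref{stable} gives $\gamma\le13\{\Psi_{\sigma_1}(S)+\Psi_{\sigma_2}(S)\}$. Conditioning on half $l$ of the sample fixes $\sigma_l$. It also fixes that half's contribution $y$ to $S$, and $|y|\le V_l$. Applying \eqref{edge2} to the other half,
\[
\E\gamma\le Ck\sum_l\E\{\sigma_l^2(1+\sigma_l)T_l\}\le Ck\tau^2\sum_l\E T_l^7\le Ck\tau^2.
\]

\emph{The difference quotient.} For measurable $f$ of polynomial growth, differentiating the normal density gives
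\begin{equation}\label{scale}
t\,\frac d{dt}\E f(tG)=\E\{f(tG)(|G|^2-k)\},\qquad\text{so}\qquad \Big|t\,\frac d{dt}\E f(tG)\Big|\le\sqrt{2k}\,\|f(tG)\|_2.
\end{equation}
With $f(x)=\ip x{\nabla\rho(x)}$ we have $tF'(t)=\E f(tG)$, and therefore $|F''|\le Ck^{3/2}$ on $[\frac12,\frac32]$. On the same interval, \eqref{edge1} gives
\[
\E\rho(tS)=F(t)+n^{-1/2}\E\{\rho(tG)H(G)\}+O(k\tau^2).
\]
By the Cauchy--Schwarz inequality, the middle term is Lipschitz in $t$ with constant $Ck^2/\sqrt n\le Ck\tau$. For $0<s\le\frac12$, using $\hh$ as a candidate shows that $\rho((1\pm s)S)\ge\rho(S)-\gamma\pm s\ip S\hh$. Taking expectations,
\[
\pm s\,\E\ip S\hh\le\pm sF'(1)+C(s^2k^{3/2}+sk\tau+k\tau^2).
\]
Choose $s=\tau k^{-1/4}$. Together with \eqref{gerr}, this proves \eqref{claim}.

\emph{Passing to Euclidean distance.} Let $\rho_0(x)=\max_{h\in\mathcal M}\{\ip xh-|h|^2/2\}$. Its gradient is $\Pi$ almost everywhere, so $k_e$ is the derivative of $\E\rho_0(tG)$ at $t=1$. Lemma~\ref{local} and Assumption~\ref{A3} give $|\rho(x)-\rho_0(x)|\le C\kappa(\sqrt k+|x|)^3/\sqrt n$. Applying \eqref{scale} to $\rho-\rho_0$, we find $|F'(1)-k_e|\le C\kappa k^2/\sqrt n$. The second bound now follows from \eqref{target} and \eqref{claim}.
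\end{proof}

\section{Applications to example models}\label{apps}

\subsection{Exponential families}

For a fixed exponential family there are no assumptions left to check.

\begin{prop}\label{expo}
Let the ambient family be a regular minimal exponential family indexed by its mean, and let $\Gamma$ be compact. There is a constant $C$, depending only on the family, $\Gamma$ and $r$, such that for all $n\ge2r$, all $\theta_0\in\Gamma$ and all models,
\[
|\E\{\AIC_r\}-\Delta_n|\le C(1+\delta)\,n^{-r},\qquad\text{and}\qquad \delta\le C\sqrt n.
\]
If $\theta_0\in\Theta_0$, the errors of the $\AICg$ and $\AICn$ are at most $C/\sqrt n$.
\end{prop}

\begin{proof}
Let $Z$ be the sufficient statistic, $\eta(\theta)$ the natural parameter, $\eta_0=\eta(\theta_0)$, and $\psi$ the cumulant function. Then $\zeta=\ip{Z-\theta_0}{\eta-\eta_0}$. So $V_l$ and $W_l$ are at most $C|n_l^{-1/2}\sum_{i\in I_l}Y_i|$, each moment of which is bounded by Rosenthal's inequality. The function $K$ is smooth in $(\theta_0,\theta)$, is positive for $u\ne0$, and has Hessian $I_k$ at $u=0$. By compactness, Assumptions~\ref{A1} and~\ref{A3} hold uniformly, $D\le Cn$, and $\delta\le C\sqrt n$. Theorem~\ref{oracle} gives the last statement.

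Next, $\chi^2(\theta)=\exp\{\psi(2\eta-\eta_0)-2\psi(\eta)+\psi(\eta_0)\}-1$. Thus the inequality of Assumption~\ref{A2} holds for $|u|\le\varepsilon$, with $\varepsilon>0$ independent of $\theta_0$. On the event $|\widetilde u|\le\varepsilon$, which is determined by the first half, use \eqref{alt} and \eqref{Uvar} as in the proof of Theorem~\ref{main}. On its complement the left side of \eqref{alt} is $O(n)$. The complement has probability $O(n^{-r-1})$, since $|\widetilde u|\le CV_1/\sqrt{n_1}$.
\end{proof}

In particular, for $T1$ and $T3$ the bias of $\AIC_r$ is $O(n^{-r})$ uniformly over the model, including at and near the centroid.

\subsection{Model $T1$}

The AICg has error of order $n^{-1/2}$ already at the simplest boundary.

\begin{prop}\label{T1}
For model $T1$ with $\theta_0$ the centroid,
\[
\E\{\AICg\}-\Delta_n=\frac{1+o(1)}{\sqrt{\pi n}},\qquad
\E\{\AICn\}-\Delta_n=\frac{2+o(1)}{3\sqrt{\pi n}}.
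\]
\end{prop}

\begin{proof}
Let $v=(2,-1,-1)/\sqrt6$ and $T=\ip Sv$, the standardized count in the first category. Outside an event of exponentially small probability, $\hh=T_+v$. All quantities below are polynomially bounded in $n$, so that event can be ignored. Likewise $2k_e=1$ up to an exponentially small term. Since $\sum_iS_iv_i^2=T/\sqrt6$, Equation~\eqref{mult} gives
\[
-2R(\hh)=T_+^3/\sqrt{2n}+O(|S|^4/n).
\]
As $\E T_+^3\to\sqrt{2/\pi}$, the first formula follows from \eqref{gerr}. Now apply \eqref{edge1} in dimension one, with $f(t)=t_+^2/2$ and $H(t)=(t^3-3t)/(6\sqrt2)$. It shows that the AICg correction is $2\E T_+^2=1+1/(3\sqrt{\pi n})+O(1/n)$. Replacing this correction by $1$ gives the second formula.
\end{proof}

\subsection{Multinomial models with many categories}

The number of gene tree topologies grows rapidly with the number of species, so the dependence on $k$ matters. Let $\Gamma$ be the set of distributions $q$ on $J=k+1$ categories with $\frac12\le Jq_i\le2$ for all $i$. For a criterion $\mathrm{IC}$, let $\mathcal E(\mathrm{IC})$ be the supremum of $|\E\{\mathrm{IC}\}-\Delta_n|$ over all models $\Theta_0\subseteq\Gamma$ and all $\theta_0\in\Theta_0$.

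\begin{theorem}\label{multi}
\begin{enumerate}
\item[(a)] For $n\ge\max(k,2r)$, $\mathcal E(\AIC_r)\le C_r\,k(\sqrt k/n)^r$. If $\theta_0$ may be any point of $\Gamma$, the error is at most $C_r\sqrt{nk}\,(\sqrt k/n)^r$.
\item[(b)] There is a $k_0$ such that, for $k\ge k_0$ and $n\ge k^3$,
\[
\mathcal E(\AICg)\asymp\sqrt{k^3\log k/n},\qquad \mathcal E(\AICn)\asymp\sqrt{k^5/n},
\]
with absolute constants.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $p$ for $\theta_0$. Up to an isometry, $u_i=(q_i-p_i)/\sqrt{p_i}$. Put $y_i=u_i/\sqrt{p_i}$, so that $1+y_i\in[\frac14,4]$. Then
\[
\chi^2(q)=|u|^2\le3,\qquad K(u)=\sum_ip_i\{y_i-\log(1+y_i)\}.
\]
Hence $K(u)\asymp|u|^2$, $\delta\le\sqrt{3n}$, and we may take $\kappa=C\sqrt k$. Also $|Y_1|^2\le2J$.

Let $z_i$ be the count in category $i$ from half $l$, centered and divided by $\sqrt{n_lp_i}$. The normalized sum of $\zeta$ over that half is $\sum_iz_i\sqrt{p_i}\log(1+y_i)$. Its Hessian is diagonal, and differentiation gives $V_l\le4|z|$ and $W_l\le C\sqrt k\max_i|z_i|$. If $n\ge k$, then $n_lp_i\ge c$. Rosenthal's inequality then bounds each moment of $z_i$, and Minkowski's inequality gives $\|V_l\|_s\le C_s\sqrt k$. Theorem~\ref{main} proves (a).

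If $n\ge k^3$ and $k$ is large, Bernstein's inequality and a union bound give $\|\max_i|z_i|\|_8\le C\sqrt{\log k}$. So we may take $\omega=C\sqrt{k\log k}$, and Theorem~\ref{oracle} gives the upper bounds in (b). The lower bounds are proved in Appendix~\ref{appB}.
\end{proof}

\section{Using the criterion in practice}\label{practice}

\subsection{Computing the correction}

The average $\E^*$ may be replaced by an average of Monte Carlo replicates without changing the expectation of $\AIC_r$. Each replicate requires one fit of the ambient family and $r$ fits of the model. Singularities do not have to be located.

For multinomial data there is a first-order variant that needs no simulation. It replaces the held-out observation by a copy of another one. Let $\nu$ be the vector of counts and $e_i$ the $i$th unit vector.

\begin{prop}\label{dup}
Let $p$ be any point of the open simplex. Let $\widehat q(\nu)$ be any estimator with values in the open simplex, used in place of the MLE in $\hh$ and $\Delta_n$. Then
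\[
\AIC_{\mathrm{copy}}=-2\sum_{i,j}\frac{\nu_i(\nu_j-\mathbf 1\{i=j\})}{n-1}\log\widehat q_i(\nu-e_i+e_j),
\]
where terms with $\nu_i=0$ are omitted, satisfies
\[
|\E\{\AIC_{\mathrm{copy}}\}-\Delta_n|\le2\sqrt{\frac{2k\operatorname{Var}D(\hh)}{n(n-1)}}.
\]
\end{prop}

\begin{proof}
Let $\nu^*$ count $X_1,\dots,X_{n-1}$ together with a copy of one of them, chosen uniformly. The expected criterion is $c_0$ plus twice the expectation of $D$ at $\widehat q(\nu^*)$. The likelihood ratio of $\nu^*$ with respect to the multinomial law, evaluated at $\nu$, is
\[
\sum_j\frac{\nu_j(\nu_j-1)}{n(n-1)p_j}=1+\binom n2^{-1}\sum_{a<b}\Big(\frac{\mathbf 1\{X_a=X_b\}}{p_{X_a}}-1\Big).
\]
The summands on the right are uncorrelated, with mean zero and variance $k$. Apply the Cauchy--Schwarz inequality.
\end{proof}

For the MLE in a correctly specified model as in Theorem~\ref{multi}(a), the bound is $O(k^{3/2}/n)$ by \eqref{moments}. For $T1$ or $T3$, this criterion requires six additional evaluations of the MLE.

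\subsection{The size of the correction}

The correction $b_r$ contains a factor $n$, and the MLE can jump when one observation is replaced. Nevertheless $b_r$ has the order of magnitude of an AIC penalty.

\begin{prop}
In the setting of Proposition~\ref{expo}, $\E|b_r|\le C$ for all $n\ge2r$, all models and all $\theta_0\in\Theta_0$.
\end{prop}

\begin{proof}
Index the model by $g=\sqrt n\,\mathcal I^{-1/2}(\eta-\eta_0)$. The log-likelihood ratio is exactly $\ip Sg-D$, with $D\asymp|g|^2$, and Lemmas~\ref{local} and~\ref{stable} apply in this coordinate. By compactness,
\[
\big|\log p_{\mle}(X_n)-\log p_{\widehat\theta^{(j)}}(X_n)\big|\le C(1+|Y_n|)\,|\widehat g-\widehat g^{(j)}|/\sqrt n.
\]
This settles bounded $n$, so assume $n\ge16k^2$ and $n_2-r\ge n/3$. Replacing $j$ observations changes $S$ by a vector $v$, and each moment of $\sqrt n\,|v|$ is bounded. Put $\sigma=|v|+k/\sqrt n$. Lemma~\ref{stable} with $\phi(g)=\ip vg$ gives $|\widehat g-\widehat g^{(j)}|\le13\Psi_\sigma(S)/\sigma$.

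Condition on the first half, the last $r$ observations and the synthetic draws. Let $y$ be the contribution of these observations to $S$. Applying \eqref{edge2} to the remaining $n_2-r$ observations, and then H\"older's inequality,
\[
\E|b_r|\le C\sqrt n\,\max_j\E\{(1+|Y_n|)(1+|y|)\,\sigma(1+\sigma)\}\le C.\qedhere
\]
\end{proof}

\section{Discussion}

Singularities and boundaries make the exact bias correction depend sharply on the generating parameter. They do not prevent its nearly unbiased estimation. A regular ambient family supplies synthetic observations that a symmetric estimator can hardly distinguish from real ones, whatever the geometry of the model being fitted.

The AICg and AICn remain useful for interpretation, since they relate the correction to that geometry. Theorem~\ref{oracle} justifies this uniformly in the model. Theorem~\ref{multi} gives its exact range: among sequences with $k\to\infty$ and $n\ge k^3$, the AICg is uniformly asymptotically unbiased if and only if $n/(k^3\log k)\to\infty$, and the AICn if and only if $n/k^5\to\infty$.

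Like the theorem of \cite{MAR}, these results concern expectations. We have not bounded the variance of $b_r$, which can be expected to grow with $r$, and we do not claim that a smaller bias always gives better model selection. The lower bounds concern worst-case models, and a particular model may behave much better. Generating parameters that approach the edge of the ambient family, such as multinomials with nearly empty categories, are covered only by Proposition~\ref{dup}.

\appendix

\section{An Edgeworth expansion for convex functions}\label{appA}

\begin{proof}[Proof of Proposition~\ref{edge}]
The polynomial $H$ is a combination of Hermite polynomials of degree three. So $\E H(G)=0$, and by orthogonality and Bessel's inequality,
\[
6\,\E H(G)^2=\sum_{a,b,c}\big(\E\{Y^{(a)}Y^{(b)}Y^{(c)}\}\big)^2\le\sum_{a,b}\E(Y^{(a)}Y^{(b)})^2=\E|Y|^4\le Ck^2,
\]
where $Y^{(a)}$ denotes a coordinate of $Y$.

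\emph{Two norms.} Products of measures denote convolutions. Let $P$ be the law of $Y/\sqrt n$, let $Q^a=\mathcal N(0,(a/n)I_k)$ for real $a\ge0$, and let $Q=Q^1$. Put $w(x)=(1+|x|/\sqrt k)^2$ and $|\mu|_w=\int w\,d|\mu|$. This norm is submultiplicative, $|P^N|_w\le4$ for $N\le n$, and $|Q^a|_w\le(1+\sqrt{a/n})^2$.

For $\mu$ of total mass zero put $\|\mu\|=\sup_{f\in\mathcal C}|\int f\,d\mu|$. If $f\in\mathcal C$, then $|f-f(0)|\le kw$ and $f(\cdot+y)/(1+|y|/\sqrt k)\in\mathcal C$. Therefore
\[
\|\mu\|\le k|\mu|_w,\qquad \|\mu\mu'\|\le\|\mu\|\,|\mu'|_w.
\]
Since $|\frac d{dt}\E f(tG)|\le k(1+t)$, we also have
\begin{equation}\label{gauss}
\|Q^{a+b}-Q^a\|\le Ck(1+\sqrt{b/n})\,b/a\qquad(0<a\le n,\ b\ge0).
\end{equation}

\emph{One summand.} Let $0<a\le5n$, let $s=\sqrt{a/n}$, and let $\varphi$ be the density of $Q^a$. The density of $Q^a(P-Q)$ is $\E\varphi(x-Y/\sqrt n)-\E\varphi(x-G/\sqrt n)$. Expand both terms to third order with integral remainder. The terms of order at most two cancel, and those of order three give $a^{-3/2}H(x/s)\varphi(x)$. For $0\le t\le1$, the fourth derivative in a direction $y$ satisfies
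\[
\int w(x)\,|\partial_y^4\varphi(x-ty)|\,dx\le Cw(y)|y|^4s^{-4}.
\]
As $\E\{w(Y)|Y|^4\}\le Ck^2$, and likewise for $G$, the remainder has $|\cdot|_w$ norm at most $Ck^2/a^2$. It follows that
\begin{equation}\label{step}
|Q^a(P-Q)|_w\le C\Big(\frac k{a^{3/2}}+\frac{k^2}{a^2}\Big),\qquad
|Q^a(P-Q)^2|_w\le\frac{Ck^2}{a^3}\quad\text{if }a\ge2k^2.
\end{equation}
For the second inequality, apply the first twice with $a/2$.

\emph{The induction.} For $2\le N\le n$ define
\[
\mathsf E_N=Q^N+NQ^{N-1}(P-Q),\qquad \mathsf R_N=P^N-\mathsf E_N.
\]
If $N\ge4k^2$, then \eqref{step} gives a factorization
\begin{equation}\label{factor}
\mathsf E_N=Q^{N/2}\mathsf E_N',\qquad \mathsf E_N'=Q^{N/2}+NQ^{N/2-1}(P-Q),\qquad |\mathsf E_N'|_w\le C.
\end{equation}
We show by induction on $N$ that
\begin{equation}\label{ind}
\|\mathsf R_N\|\le Bk^3/N.
\end{equation}
Put $M=Lk^2$. The constants $L\ge8$ and $B$ are chosen below, and $C$ does not depend on them. For $N\le M$, \eqref{step} gives $\|\mathsf R_N\|\le Ck(1+k^2/N)\le CLk^3/N$.

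Let $N>M$ and $b\in\{M,4M\}$. Bergstr\"om's identity, a polynomial identity in $P$ and $Q$, gives
\[
\mathsf R_NQ^b=\sum_{j=0}^{N-2}(j+1)P^{N'}Q^{j+b}(P-Q)^2,\qquad N'=N-2-j.
\]
If $N'<N/2$, then $j+b\ge N/2$, and $|P^{N'}Q^{j+b}(P-Q)^2|_w\le Ck^2/N^3$ by \eqref{step}. If $N'\ge N/2$, write $P^{N'}=\mathsf E_{N'}+\mathsf R_{N'}$. By \eqref{factor} and \eqref{step}, the part containing $\mathsf E_{N'}$ obeys the same bound. All these terms contribute at most $Ck^3/N$ to $\|\mathsf R_NQ^b\|$. By the induction hypothesis, the parts containing $\mathsf R_{N'}$ contribute at most
\[
\sum_{j\ge0}(j+1)\,\frac{2Bk^3}N\,\frac{Ck^2}{(j+M)^3}\le\frac{CB}L\,\frac{k^3}N.
\]
Also $\|\mathsf E_NQ^b-\mathsf E_N\|\le CLk^3/N$, by \eqref{factor} and \eqref{gauss}. Together,
\begin{equation}\label{smooth}
\|P^NQ^b-\mathsf E_N\|\le C(L+B/L)\,k^3/N\qquad(b=M,\,4M).
\end{equation}

Convexity now removes the smoothing. For $f\in\mathcal C$, the function $t\mapsto\E f(x+tG)$ is convex and even. Hence
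\[
\int f\,d(2P^NQ^M-P^NQ^{4M})\le\int f\,dP^N\le\int f\,d(P^NQ^M).
\]
With \eqref{smooth} this gives $\|\mathsf R_N\|\le C_2(L+B/L)k^3/N$, where we take $C_2$ large enough to cover the case $N\le M$ as well. The choice $L=\max(8,2C_2)$ and $B=2C_2L$ proves \eqref{ind}.

\emph{Conclusion.} We may assume $f(0)=0$. By \eqref{ind} with $N=n$ and the one-summand expansion with $a=n-1$,
\[
\E f(S)=\E f(G)+\frac n{(n-1)^{3/2}}\E\big\{f(\sqrt{1-1/n}\,G)H(G)\big\}+O(k^3/n).
\]
The middle term differs from $n^{-1/2}\E\{f(G)H(G)\}$ by $O(k^2n^{-3/2})$. This proves \eqref{edge1}.

For \eqref{edge2} take $b=n\sigma^2$. By \eqref{ind}, \eqref{factor} and \eqref{gauss},
\[
\|P^NQ^b-P^N\|\le\|\mathsf R_N\|(1+|Q^b|_w)+\|\mathsf E_NQ^b-\mathsf E_N\|\le C\frac{k^3}n(1+\sigma^2)+Ck\sigma^2(1+\sigma).
\]
The first term is at most $Ck\sigma^2$, because $k^2/n\le\min(1,\sigma^2)$. Apply this bound to $f(\cdot+y)/(1+|y|/\sqrt k)$.
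\end{proof}

\section{Lower bounds for multinomial models}\label{appB}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{multi}(b)]
Let $\theta_0$ be uniform and use the notation of \eqref{mult}. Throughout, $k$ is large and $n\ge k^3$, so $\lambda\ge k^2/2$. Put $m=\lfloor J/4\rfloor$, and define
\[
f_l=(e_{2l-1}-e_{2l})/\sqrt2\quad(l\le m),\qquad v_i=e_i-J^{-1}(1,\dots,1)\quad(i>2m).
\]
For a number $\beta\asymp\sqrt k$ to be specified, consider the points
\[
h(i,\epsilon)=\beta v_i+\sum_{l\le m}\epsilon_lf_l,\qquad i>2m,\quad\epsilon\in\{-1,1\}^m.
\]
Coordinate $i$ equals $\beta(1-1/J)$, and the others have absolute value at most $1$. As $\beta/\sqrt\lambda=O(k^{-1/2})$, these points represent distributions in $\Gamma$. They are permutations of one another, so $a_0=|h|^2/2$ and $a_1=D(h)$ do not depend on $(i,\epsilon)$. We have $a_0=\{\beta^2(1-1/J)+m\}/2$. Since
\[
t^2/2-d(t)=\frac{t^3}{3\sqrt\lambda}\big\{1+O(|t|/\sqrt\lambda)\big\},
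\]
the large coordinate dominates $a_0-a_1$, and
\begin{equation}\label{gap}
a_0-a_1\asymp k^{3/2}/\sqrt\lambda\asymp k^2/\sqrt n\le\sqrt k.
\end{equation}
Let $\xi(x)=\sum_{l\le m}|\ip x{f_l}|$. Then $\xi(G)$ has mean $m\sqrt{2/\pi}$ and variance at most $m$.

\emph{The AICn.} Let $\mathcal M$ consist of $0$ and the points $h(J,\epsilon)$. Choose $\beta$ so that $a_0=m\sqrt{2/\pi}$. This gives $\beta\asymp\sqrt k$, because $2\sqrt{2/\pi}>1$. With $T=\beta\ip G{v_J}+\xi(G)$, we have $\rho(tG)=(tT-a_1)_+$ and $\rho_0(tG)=(tT-a_0)_+$ for $t>0$. Therefore
\[
F'(1)-k_e=\E\big\{T\,\mathbf 1\{a_1<T\le a_0\}\big\}.
\]
The normal variable $\beta\ip G{v_J}$ is independent of $\xi(G)$ and has standard deviation $\asymp\sqrt k$. Also $|\xi(G)-a_0|\le2\sqrt m$ with probability at least $3/4$. By \eqref{gap}, the density of $T$ is thus at least $c/\sqrt k$ on $[a_1,a_0]$, and
\[
F'(1)-k_e\ge c\,k\cdot k^{-1/2}\cdot k^2/\sqrt n=c\sqrt{k^5/n}.
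\]
By \eqref{target} and \eqref{claim}, $\Delta_n-\E\{\AICn\}$ differs from $2(F'(1)-k_e)$ by $O(k^{9/4}\sqrt{\log k/n})$. For large $k$ this is of smaller order, which proves the bound.

\emph{The AICg.} Now let $\mathcal M$ consist of $0$ and all the points $h(i,\epsilon)$, with $\beta=\sqrt m/2$. Then $a_1\le a_0\le5m/8$. By \eqref{edge1}, for $f\in\mathcal C$,
\begin{equation}\label{crude}
|\E f(S)-\E f(G)|\le Ck^2/\sqrt n\le C\sqrt k.
\end{equation}
Apply this to $\xi$ and to $(\xi-m\sqrt{2/\pi})_+$, and use $|t|=2t_+-t$. The result is $\E|\xi(S)-m\sqrt{2/\pi}|\le C\sqrt k$.

Take $\epsilon_l$ to be the sign of $\ip S{f_l}$. Since $d\ge0$, Equation~\eqref{mult} shows that the log-likelihood ratio at $h(J,\epsilon)$ is at least
\[
\xi(S)+\beta S_J-a_1-a_1\lambda^{-1/2}\max_i|S_i|.
\]
Bernstein's inequality gives $\|\max_i|S_i|\|_2\le C\sqrt{\log k}$, and $\sqrt{2/\pi}>5/8$. By Markov's inequality, the displayed quantity is positive with probability at least $1-C/\sqrt k$. Thus $\Prob(\hh=0)\le C/\sqrt k$.

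When $\hh\ne0$, its large coordinate lies at an index attaining $S_{\max}=\max_{i>2m}S_i$. Otherwise, moving it to such an index would increase the likelihood. A standard normal vector in the hyperplane is a vector of $J$ independent standard normals minus their average, so $\E\max_{i>2m}G_i\ge c\sqrt{\log k}$. Applying \eqref{crude} to $\sqrt k\max_{i>2m}x_i$, and then the Cauchy--Schwarz inequality,
\[
\E\big\{S_{\max}\mathbf 1\{\hh\ne0\}\big\}\ge c\sqrt{\log k}-C-Ck^{-1/4}\sqrt{\log k}.
\]
The function $d$ is of order $k$ at the large coordinate and is bounded at the others. Moreover $\sum_i\E|S_i|\le J$. By \eqref{gerr} and \eqref{mult},
\[
\E\{\AICg\}-\Delta_n=\frac2{\sqrt\lambda}\,\E\sum_iS_i\,d(\hh_i)\ge\frac{ck\sqrt{\log k}-Ck}{\sqrt\lambda}\ge c\sqrt{k^3\log k/n}
\]
for large $k$.
\end{proof}

\end{document}
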